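\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\avg}[1]{\langle #1 \rangle}

\begin{document}

\title{Approximation guarantees and a convergence barrier\\ for affinity propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For arbitrary metric data and a common preference, we prove that whenever the messages of affinity propagation converge without ties, its exemplars cost at most $3$ times the optimum. The factor is $3^p$ for $p$th powers of a metric and $5$ for squared Euclidean distances. Each constant is approached by attracting fixed points, and each remains valid under the best resolution of any ties. We also prove that damping and noise, the two standard remedies for oscillation, do not ensure convergence. On an open set of $21$-point Euclidean configurations, the set of exemplars changes infinitely often for every damping factor in $[1/2,1)$.
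\end{abstract}

\section{Introduction}

Suppose a dataset is to be summarized by a few of its own members, called \textit{exemplars}. Each exemplar incurs a fixed charge, and every other point pays its dissimilarity to the nearest exemplar. Minimizing the total is an NP-hard facility location problem. Affinity propagation (AP) \cite{FD} attacks it by passing messages between the points, and it has become a standard clustering tool \cite{sklearn,apcluster}. It is an instance of max-product belief propagation on a dense graph with many short cycles \cite{GF}, a setting in which little is guaranteed. As far as we know, two basic questions have remained open since its introduction. If AP converges, is its clustering close to optimal? And does it converge on generic data, provided the messages are damped heavily enough? \textbf{We answer the first question affirmatively, with sharp constants for its fixed points, and the second negatively.}

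It helps to picture the messages as an auction. Each candidate exemplar quotes every point a price, which is their dissimilarity plus whatever part of the fixed charge the other points have not offered to cover. Each point offers every candidate as much as its best competing quote allows. When the auction settles, the lowest quotes turn out to be feasible for the dual of a linear program (LP), and this is the source of the guarantee. But a high quote from one candidate raises the offers to its rivals and so lowers their quotes. Around an odd cycle of rivals this feedback is negative, and two such cycles through one candidate amplify it beyond what any damping can absorb.

\subsection{Setup and principal results}

There are $N\ge2$ points, indexed by $[N]=\{1,\dots,N\}$, with dissimilarities $w_{ik}\ge0$ and $w_{ii}=0$. The charge per exemplar is $u>0$, and $-u$ is called the preference. For nonempty $S\subseteq[N]$, put
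\[
w(i,S)=\min_{k\in S}w_{ik},\qquad \cost(S)=u|S|+\sum_i w(i,S),\qquad \OPT=\min_S\cost(S).
\]
The LP relaxation of this problem has value
\begin{equation}\label{lp}
\LP=\min\Big\{u\sum_k z_{kk}+\sum_{i,k}w_{ik}z_{ik}\;:\;\sum_k z_{ik}=1,\ \ 0\le z_{ik}\le z_{kk}\Big\}\le\OPT .
\end{equation}

Let $s_{ik}=-w_{ik}$ for $i\ne k$, let $s_{kk}=-u$, and write $(x)_+=\max(x,0)$. AP maintains \textit{responsibilities} $r_{ik}$ and \textit{availabilities} $a_{ik}$, all initially zero. Their \textit{targets} are
\begin{align}
R_{ik}&=s_{ik}-\max_{j\ne k}\,(s_{ij}+a_{ij}),\label{R}\\
A_{ik}&=\min\Big(0,\;r_{kk}+\sum_{j\notin\{i,k\}}(r_{jk})_+\Big)\quad(i\ne k),\qquad A_{kk}=\sum_{j\ne k}(r_{jk})_+ .\label{A}
\end{align}
Given a damping factor $\lambda\in[0,1)$, iteration $t=1,2,\dots$ consists of two half-steps: first $r\leftarrow\lambda r+(1-\lambda)R$, and then $a\leftarrow\lambda a+(1-\lambda)A$ using the new $r$. The \textit{belief} of point $k$ is $b_k=r_{kk}+a_{kk}$. Set
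\[
\cE=\{k:b_k>0\},\qquad \cT=\{k:b_k\ge0\}.
\]
AP reports $\cE$ as its exemplars. A \textit{fixed point} satisfies $r=R$ and $a=A$. It is \textit{decisive} if there are no ties, meaning that $\cE=\cT$.

\begin{theorem}\label{thm1}
Suppose either that $w_{ik}=d(i,k)^p$ for a metric $d$ and some $p\ge1$, and let $\rho=3^p$; or that $w_{ik}=\|x_i-x_k\|^2$ for points in a Euclidean space, and let $\rho=5$. Points may coincide.
\begin{enumerate}
\item At every decisive fixed point, $\cost(\cE)\le\rho\,\LP\le\rho\,\OPT$.
\item At every fixed point, some $S$ with $\cE\subseteq S\subseteq\cT$ has $\cost(S)\le\rho\,\OPT$. Moreover, any nonempty $S\subseteq\cT$ that cannot be improved by adding or deleting one point of $\cT$ has $\cost(S)\le\rho^2\,\OPT$.
\item For every $\varepsilon>0$, some instance has a decisive fixed point with $\cost(\cE)\ge(\rho-\varepsilon)\OPT$ that attracts all nearby message configurations for every $\lambda\in[0,1)$.
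\end{enumerate}
\end{theorem}

\begin{remark}
If the messages converge, their limit is a fixed point. If it is decisive, AP reports its exemplars after finitely many iterations. Statement 1 therefore concerns the unmodified output of the algorithm. It assumes nothing about separation, cluster sizes, dimension, or the distribution of the data.
\end{remark}

\begin{theorem}\label{thm2}
Let $u=200$ and use squared Euclidean distances. There is a nonempty open set of configurations of $21$ points in $\mathbb{R}^{21}$ on which, for every $\lambda\in[1/2,1)$, the messages of AP do not converge and the set $\cE$ changes infinitely often.
\end{theorem}

\begin{remark}
The usual advice when AP oscillates is to move $\lambda$ toward $1$ and to add a little noise to the input. In Theorem \ref{thm2}, one open set serves for all $\lambda$ at once, so neither measure helps. The interval $[1/2,1)$ is the range offered by standard implementations.
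\end{remark}

\subsection{Relevant works}

Our results draw on three bodies of work.
\begin{itemize}
\item \textbf{Quality of message-passing fixed points.} Weiss and Freeman \cite{WF} show that a max-product fixed point without ties is optimal against changes on trees and single loops of the graphical model. They do not bound its cost in terms of the global optimum. The closest result to Theorem \ref{thm1} is that of Lazic, Frey, and Aarabi \cite{LFA}. They replace max-product by a convexified algorithm, MPLP, and construct a $3$-approximation for metric facility location from its fixed points. Our guarantee is for AP itself and includes its usual dissimilarity, the squared Euclidean distance. Algorithms designed for the worst case achieve better ratios, such as $1.488$ for metrics \cite{Li}, and we do not improve on those.

\item \textbf{Dual certificates and local search.} Nellore and Ward \cite{NW} certify that the $k$-medoids LP is exact by dividing a common budget of ``votes'' among the points of each cluster so that no other candidate collects as much; see also \cite{DM}. We use this form of certificate. Here the messages determine the division, and the certificate becomes feasible only after scaling, as in dual fitting \cite{JMMSV}. The metric case of Lemma \ref{geom} is the reassignment argument used in analyses of local search \cite{Arya,GT}.

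\item \textbf{Oscillation.} Damping was included in AP to suppress oscillations \cite{FD}. Yu and Jia \cite{YJ} give a criterion for the undamped algorithm to oscillate. For a variant of AP, it is observed in \cite{LSW} that the exemplars can settle while the messages fluctuate; in Theorem \ref{thm2} neither settles. Odd cycles are a known obstruction to undamped max-product for matchings \cite{SMW}. We know of no earlier input for AP that provably withstands both noise and arbitrarily heavy damping. Our proof borrows two ideas from the study of cyclic feedback systems: the number of sign changes around the cycle cannot increase \cite{MS}, and a loop of $m$ equal lags is unstable once its gain exceeds $\sec^m(\pi/m)$ \cite{Thron}. We prove the versions we need.
\end{itemize}

\subsection{Organization}

Section \ref{sec:dual} extracts dual variables from a fixed point. Section \ref{sec:approx} combines them with a geometric lemma to prove Theorem \ref{thm1}, and Section \ref{sec:osc} proves Theorem \ref{thm2}. The last section lists what remains open. The algebra behind Section \ref{sec:dual} is in an appendix.

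\section{Dual certificates from fixed points}\label{sec:dual}

In this section the dissimilarities need not come from a metric. Call $\gamma\in\mathbb{R}^N$ a \textit{certificate} if
\begin{equation}\label{cert}
\sum_i(\gamma_i-w_{ik})_+\le u\qquad\text{for all }k\in[N].
\end{equation}
Every certificate has $\sum_i\gamma_i\le\LP$. Indeed, if $z$ is feasible for \eqref{lp}, then
\[
\sum_i\gamma_i=\sum_{i,k}z_{ik}\gamma_i\le\sum_{i,k}z_{ik}w_{ik}+\sum_kz_{kk}\sum_i(\gamma_i-w_{ik})_+\le\sum_{i,k}z_{ik}w_{ik}+u\sum_kz_{kk}.
\]
The next proposition, derived in the appendix, contains everything that the upper bounds use about AP.

\begin{proposition}\label{prop}
At any fixed point, $\cT$ is nonempty, and there are numbers $\alpha_i$ and $c_{ik}\ge0$ such that
\begin{enumerate}
\item[(a)] $\alpha$ is a certificate, and $\alpha_i\ge w(i,\cT)$ for all $i$;
\item[(b)] $\sum_ic_{ik}=u+b_k$ for all $k$;
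\item[(c)] if $k\in\cE$ and $c_{ik}>0$, then $w_{ik}+c_{ik}\le w_{il}$ for all $l\in\cT\setminus\{k\}$.
\end{enumerate}
\end{proposition}

By (a), the dissimilarities to $\cT$ sum to at most $\LP$. The charges for the exemplars are accounted for by the following two corollaries.

\begin{corollary}\label{votes}
At a decisive fixed point, there is $\gamma\in\mathbb{R}^N$ with $\sum_i\gamma_i=\cost(\cE)$ that satisfies the inequality in \eqref{cert} for every $k\in\cE$.
\end{corollary}
\begin{proof}
Say that $i$ votes for $k\in\cE$ if $c_{ik}>0$. By (c), $k$ is then the unique nearest exemplar to $i$, so no point votes twice. Put $\nu_i=c_{ik}\,u/(u+b_k)$ if $i$ votes for $k$, and $\nu_i=0$ if $i$ does not vote. Let $\gamma_i=w(i,\cE)+\nu_i$. By (b), the votes $\nu_i$ for each exemplar sum to $u$, so $\sum_i\gamma_i=\cost(\cE)$.

Fix $l\in\cE$. If $i$ votes for $l$, then $\gamma_i-w_{il}=\nu_i$. If $i$ votes for $k\ne l$, then $\gamma_i\le w_{ik}+c_{ik}\le w_{il}$. If $i$ does not vote, then $\gamma_i=w(i,\cE)\le w_{il}$. Hence $\sum_i(\gamma_i-w_{il})_+=u$.
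\end{proof}

\begin{corollary}\label{persist}
At any fixed point, $\cost(L\cup\cE)\le\cost(L)$ for every nonempty $L\subseteq\cT$.
\end{corollary}
\begin{proof}
Add the points $k\in\cE\setminus L$ one at a time. By (c), adding $k$ saves each point $i$ at least $c_{ik}$. By (b), these savings exceed the charge $u$.
\end{proof}

\section{An approximation guarantee for metric data}\label{sec:approx}

Corollary \ref{votes} verifies \eqref{cert} only at the exemplars. To reach the other points, we show that each of them can be replaced by an exemplar at a bounded loss. Throughout this section, $w$ and $\rho$ are as in Theorem \ref{thm1}.

\begin{lemma}\label{geom}
Let $S\subseteq[N]$ be nonempty, and let $o\in[N]$ satisfy $\sum_i(w(i,S)-w_{io})_+\le u$. For every nonempty $Q\subseteq[N]$, there is $l\in S$ with
\[
u+\sum_{i\in Q}w_{il}\le\rho\Big(u+\sum_{i\in Q}w_{io}\Big).
\]
\end{lemma}
\begin{proof}
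Let $M(i)$ be a nearest point of $S$ to $i$, and let $W=\sum_{i\in Q}w_{io}$. The hypothesis gives
\begin{equation}\label{add}
\sum_{i\in Q}w_{i,M(i)}\le u+W.
\end{equation}
In the metric case, let $l$ be a point of $S$ nearest to $o$. Then
\[
d(i,l)\le d(i,o)+d(o,M(i))\le2d(i,o)+d(i,M(i)),
\]
so $w_{il}\le3^{p-1}(2w_{io}+w_{i,M(i)})$ by convexity. With \eqref{add},
\[
u+\sum_{i\in Q}w_{il}\le(1+3^{p-1})u+3^pW\le3^p(u+W).
\]

In the Euclidean case, put $y_i=x_{M(i)}$, and let $\bar x$ and $\bar y$ be the means of the $x_i$ and the $y_i$ over $Q$. Define
\[
X=\sum_{i\in Q}\|x_i-\bar x\|^2,\qquad Y=\sum_{i\in Q}\|(x_i-\bar x)-(y_i-\bar y)\|^2,\qquad Z=|Q|\,\|\bar x-\bar y\|^2.
\]
Then $X\le W$, and $Y+Z\le u+W$ by \eqref{add}. Also $\sum_{j\in Q}\|y_j-\bar y\|^2\le2X+2Y$. Therefore
\[
\frac1{|Q|}\sum_{j\in Q}\sum_{i\in Q}\|x_i-y_j\|^2=X+Z+\sum_{j\in Q}\|y_j-\bar y\|^2\le3X+2(Y+Z)\le5W+2u .
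\]
So some $l=M(j)$ has $u+\sum_{i\in Q}w_{il}\le3u+5W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
By Proposition \ref{prop}(a), Lemma \ref{geom} applies to $S=\cT$ and every $o\in[N]$.

\medskip\noindent\textit{Statement 1.} Take $\gamma$ from Corollary \ref{votes}. Fix $o$, and let $Q=\{i:\gamma_i/\rho>w_{io}\}$. If $Q$ is nonempty, take $l\in\cE$ from the lemma. Then
\[
\sum_{i\in Q}\gamma_i\le u+\sum_{i\in Q}w_{il}\le\rho\Big(u+\sum_{i\in Q}w_{io}\Big).
\]
This says that $\sum_i(\gamma_i/\rho-w_{io})_+\le u$, which also holds when $Q$ is empty. So $\gamma/\rho$ is a certificate, and $\cost(\cE)=\sum_i\gamma_i\le\rho\,\LP$.

\medskip\noindent\textit{Statement 2.} Apply the lemma to each cluster $Q$ of an optimal solution, with $o$ its exemplar, to obtain a point $l(Q)\in\cT$. The set $L$ of these points has $\cost(L)\le\rho\,\OPT$. By Corollary \ref{persist}, so does $L\cup\cE$.

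Now let $S\subseteq\cT$ admit no improving addition or deletion. Since adding $l(Q)$ does not improve $S$, the lemma applies to $S$, $o=l(Q)$, and $Q$. This gives a set $L'\subseteq S$ with $\cost(L')\le\rho^2\,\OPT$. Add the points $k\in S\setminus L'$ to $L'$ one at a time. Each saves at least as much dissimilarity as it would if added to $S\setminus\{k\}$. That saving is at least $u$, because deleting $k$ does not improve $S$. Hence $\cost(S)\le\cost(L')$.

\medskip\noindent\textit{Statement 3.} Let $e_1,\dots,e_n$ be the standard basis of $\mathbb{R}^n$, with $n$ large. Place one point at the origin, $n$ points at each $e_g$, and one point at each $2e_g$. Use the $\ell_1$ distance in the metric case, and put $p=2$ in the Euclidean case. In both cases, the dissimilarity between $e_g$ and $2e_{g'}$ is $1$ for $g=g'$ and $\rho$ otherwise. Let $u=(n-2)(\rho-1)$ and $S=\{2e_1,\dots,2e_n\}$. Then
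\[
\frac{\cost(S)}{\OPT}\ge\frac{\cost(S)}{\cost(\{0\})}\ge\frac{\rho\,n(n-2)}{u+n^2+2^pn}\longrightarrow\rho\qquad(n\to\infty).
\]
We construct a fixed point with $\cE=\cT=S$. Restrict the maximum in \eqref{R} to $j\in S\setminus\{k\}$ for the moment, and define the messages in the following order.
\begin{enumerate}
\item[(i)] Set $a_{ik}=0$ for $k\in S$ and $i\ne k$.
\item[(ii)] Set $r_{ik}=R_{ik}$ for $i\notin S$ and for $i=k\in S$. Each point at $e_g$ sends $\rho-1$ to $2e_g$, and $r_{kk}\ge-u$.
\item[(iii)] Set $a_{kk}=\sum_{j\notin S}(r_{jk})_+=n(\rho-1)$ for $k\in S$.
\item[(iv)] Set $r_{ik}=R_{ik}$ for $i\in S$ and $k\ne i$.
\item[(v)] Set $a_{ik}=A_{ik}$ for $k\notin S$.
\end{enumerate}
Three checks show that this is a fixed point. First, the messages in (iv) are negative, since $s_{ii}+a_{ii}>0$ for $i\in S$. So (iii) agrees with \eqref{A}. Second, for $k\in S$, the second argument of the minimum in \eqref{A} is at least $(n-1)(\rho-1)-u>0$. So (i) agrees with \eqref{A}, and $b_k>0$. Third, for $k\notin S$,
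\[
b_k=\sum_{i\notin S}(w(i,S)-w_{ik})_+-u\le n+2^p-u\le4+2^p-n,
\]
and $s_{ik}+a_{ik}\le b_k$ for every $i$. All dissimilarities are at most $4^p$. So for large $n$, the terms omitted from \eqref{R} are strictly smaller than the terms retained.

The inequalities in these checks are strict, so they persist near the fixed point. There, the target of each message is a Lipschitz function of messages that precede it in the order (i)--(v). By induction along this order, a sufficiently small initial error stays small and tends to zero, for every $\lambda\in[0,1)$.
\end{proof}

\section{A configuration that defeats damping}\label{sec:osc}

Adding $u$ to every $s_{ik}$ does not change \eqref{R}. We may therefore replace $s$ by the \textit{benefits} $h_{ik}=u-w_{ik}$ for $i\ne k$, with $h_{ii}=0$.

Take two triangles that share one vertex, the \textit{hub} $0$. The instance has a \textit{site} $v$ for each of the five vertices and a \textit{link} $e$ for each of the six edges. It also has a \textit{leaf} $\ell_v$ for each site, an \textit{anchor} $z$, and four \textit{guards} $q$. Let $\theta=1/200$. The nominal benefits are symmetric and are given in the table.
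\begin{center}
\begin{tabular}{|l|c|}
\hline
pair & benefit\\ \hline
anchor and guard & $6$\\
anchor and site & $3$\\
hub and its leaf & $3-4\theta$\\
any other site and its leaf & $2$\\
site and incident link & $2$\\
all other pairs & $-1$\\ \hline
\end{tabular}
\end{center}
We allow any symmetric benefits that differ from these by less than $\delta$ and satisfy $h_{ev}>h_{e0}$ for each link $e=\{0,v\}$. Here $\delta>0$ is a sufficiently small absolute constant. \textit{The constants in $O(\cdot)$ below are absolute; in particular, they do not depend on $t$ or on $\lambda\in[1/2,1)$.}

For $u=200$, the matrix $(uI+h)/2$ is diagonally dominant. It is therefore the Gram matrix of $21$ points in $\mathbb{R}^{21}$, and these have $\|x_i-x_k\|^2=u-h_{ik}$ for $i\neq k$. So the allowed benefits define a nonempty open set of configurations.

Put $f_v=h_{vz}-h_{v\ell_v}$. Then $f_0=4\theta+O(\delta)$, and $f_v=1+O(\delta)$ for $v\ne0$. The first lemma shows that the anchor, guards, and leaves do nothing except give site $v$ a net charge $f_v$.

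\begin{lemma}\label{frame}
In every iteration $t$, for each site $v$ and link $e=\{v,v'\}$, we have $r_{vv}=-(1-\lambda^t)h_{vz}$ and
\begin{gather*}
R_{ev}=h_{ev}-h_{ev'}-a_{ev'},\qquad
-A_{ev}=\Big((1-\lambda^t)f_v-\sum_{e'\ni v,\ e'\ne e}(r_{e'v})_+\Big)_+,\\
A_{vv}=(1-\lambda^t)h_{v\ell_v}+\sum_{e'\ni v}(r_{e'v})_+ .
\end{gather*}
\end{lemma}
\begin{proof}
Always $a_{ii}\ge0\ge a_{ik}$ for $i\ne k$. A pair with $h_{ik}<0$ thus has $r_{ik}\le0$ and $h_{ik}+a_{ik}<a_{ii}$, so it can be ignored in every target other than $R_{ii}$. Also $R_{ii}\ge-6-\delta$, so $r_{ii}\ge-(6+\delta)(1-\lambda^t)$. We show by induction that
\begin{equation}\label{inv}
a_{vz}=a_{ee}=a_{\ell_v\ell_v}=0,\qquad a_{qq}\le5/2,\qquad a_{zz}+2a_{zq}\ge-2\delta
\end{equation}
for all sites, links, and guards. This holds initially. Whenever it holds, every guard $q$ has
\[
\max(a_{zz},\,h_{zq}+a_{zq})\ge\tfrac13(a_{zz}+2h_{zq}+2a_{zq})\ge4-2\delta .
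\]
The next targets therefore satisfy
\[
R_{zv},\,R_{ve},\,R_{v\ell_v}<0,\qquad R_{zq}\le5/2,\qquad R_{qz}\ge3,\qquad R_{vv}=-h_{vz},\qquad R_{\ell_vv}=h_{v\ell_v}.
\]
Suppose these relations have held through iteration $t$. Then $r_{zv},r_{ve},r_{v\ell_v}\le0$, $r_{zq}\le5/2$, and $r_{qz}\ge3(1-\lambda^t)$. Since there are four guards, $A_{vz}=0$ and
\[
A_{zz}+2A_{zq}\ge(12-2(6+\delta))(1-\lambda^t)\ge-2\delta.
\]
Also $A_{ee}=A_{\ell_v\ell_v}=0$ and $A_{qq}\le5/2$. So the update preserves \eqref{inv}.

The formulas for $r_{vv}$, $A_{ev}$, and $A_{vv}$ follow. They give $a_{ev'}\ge-f_{v'}$, so $h_{ev'}+a_{ev'}>0=a_{ee}$, which yields the formula for $R_{ev}$.
\end{proof}

The messages between sites and links form four \textit{loops}, one for each triangle and orientation. Suppose loop $j$ visits $0,v,v',0$ along the links $e,e',e''$, and let $\bar\jmath$ be its reverse. Define
\[
X^j=(X^j_1,\dots,X^j_6)=\big(-a_{e0},\ \ r_{ev}+\lambda^tf_v,\ \ -a_{e'v},\ \ r_{e'v'}+\lambda^tf_{v'},\ \ -a_{e''v'},\ \ r_{e''0}+\lambda^tf_0/3\big).
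\]
We omit $j$ when it is clear. Adding a multiple of $\lambda^t$ to a message does not change its damped recursion. So in each iteration the even coordinates, and then the odd ones, are updated by $X_i\leftarrow\lambda X_i+(1-\lambda)\widehat X_i$, where by Lemma \ref{frame}
\begin{gather*}
\widehat X_2=X_1+h_{ev}-h_{e0},\qquad \widehat X_4=X_3+h_{e'v'}-h_{e'v},\qquad \widehat X_6=X_5+h_{e''0}-h_{e''v'},\\
\widehat X_3=(f_v-X_2)_+,\qquad \widehat X_5=\big(f_{v'}-\max(X_4,\lambda^tf_{v'})\big)_+,\\
\widehat X^j_1=\Big(f_0-\sum_{l\ne\bar\jmath}\max(X^l_6,\lambda^tf_0/3)\Big)_+ .
\end{gather*}
The formula for $\widehat X_3$ uses $r_{ev}\ge0$, which follows from $h_{ev}>h_{e0}$.

Consider the affine system obtained by deleting the positive parts and replacing each maximum by its first argument. Its equilibrium equations for $X_2,\dots,X_6$ give $X_6^j=X_1^j+\eta_j$, where $\eta_j=O(\delta)$ and $\eta_{\bar\jmath}=-\eta_j$. The choice $X_1^j=f_0/4-\eta_j/2$ then solves the remaining equations. Call this equilibrium $X^*$. In each loop,
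\[
X^*=(\theta,\theta,1-\theta,1-\theta,\theta,\theta)+O(\delta).
\]
Let $y_i=X_i-X_i^*$ for $i=1,2,5,6$, and let $y_i=X_i^*-X_i$ for $i=3,4$. The targets become
\begin{equation}\label{y}
\begin{gathered}
\widehat y_2=y_1,\qquad \widehat y_3=\min(y_2,X_3^*),\qquad \widehat y_4=y_3,\qquad \widehat y_6=y_5,\\
\widehat y_5=\max\big(\min(y_4,\,(1-\lambda^t)f_{v'}-X_5^*),\,-X_5^*\big),\\
\widehat y^{\,j}_1=\max\Big(-\sum_{l\ne\bar\jmath}\max\big(y^l_6,\,\lambda^tf_0/3-X_6^{*l}\big),\,-X_1^{*j}\Big).
\end{gathered}
\end{equation}
Initially, $y=(-\theta,1-\theta,1-\theta,-\theta,-\theta,\theta/3)+O(\delta)$ in each loop. We call the second arguments of the maxima and minima in \eqref{y} \textit{cutoffs}.

The four loops stay synchronized:
\begin{equation}\label{sync}
|y_i^j-y_i^l|=O(\delta)\qquad\text{for all }i,j,l\text{ and at all times.}
\end{equation}
Indeed, corresponding initial values and cutoffs differ by $O(\delta)$. The operations $\max$ and $\min$ are nonexpansive in the $\ell_\infty$ norm, and the sums in $\widehat y_1^{\,j}$ and $\widehat y_1^{\,l}$ differ in only one term. So a common bound on these differences is inherited by the targets and by every update.

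Let $Y_i$ be the mean of $y_i^j$ over the four loops, and let $\widehat Y_i$ be the mean of the targets. The next lemma shows that $Y=(Y_1,\dots,Y_6)$ stays away from the equilibrium.

\begin{lemma}\label{repel}
There is a constant $c_0>0$, independent of $\lambda$ and $\delta$, such that $\|Y\|_\infty\ge c_0$ after every iteration $t\ge t_0=\lceil1/(1-\lambda)\rceil$.
\end{lemma}
\begin{proof}
First locate the state at time $t_0$. Always $y_1\ge-X_1^*\ge-2\theta$. Using $1-\lambda^t\ge(1-\lambda)t\lambda^{t-1}$, we obtain successively from \eqref{y}
\begin{gather*}
y_2+2\theta\ge\lambda^t,\qquad y_3+2\theta\ge\lambda^t,\qquad y_4+2\theta\ge(1-\lambda)t\lambda^{t-1},\\
y_5+2\theta\ge(1-\lambda)^2\binom{t+1}2\lambda^{t-1},\qquad y_6+2\theta\ge(1-\lambda)^3\binom{t+1}3\lambda^{t-2}.
\end{gather*}
We have $t_0\ge2$, $(1-\lambda)t_0\ge1$, and $1/8\le\lambda^{t_0}\le\exp(-1)$. So at $t=t_0$ every right-hand side is at least $1/64$, and
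\begin{equation}\label{start}
Y_2,\dots,Y_6>\theta.
\end{equation}

For $t\ge t_0$, every cutoff in a minimum is at least $1/2$. Every cutoff in a maximum is at most $-\theta/2$, since $\frac43\exp(-1)<\frac12$. Extend $Y$ and $\widehat Y$ to all integer indices by $Y_{i+6}=-Y_i$ and $\widehat Y_{i+6}=-\widehat Y_i$. If $|Y_{i-1}|\le\theta/8$, then by \eqref{sync} no cutoff affects the target of coordinate $i$, and so
\begin{equation}\label{lin}
\widehat Y_i=Y_{i-1}\quad(2\le i\le6),\qquad \widehat Y_1=3Y_0 .
\end{equation}
If $|Y_{i-1}|>\theta/8$, then all four loops have the same sign in that coordinate. In both cases, $\widehat Y_i$ has the sign of $Y_{i-1}$, and $|\widehat Y_i|\le3|Y_{i-1}|+O(\delta)$.

Call $Y$ \textit{aligned} if $Y_m,\dots,Y_{m+5}\ge0$ for some integer $m$. By \eqref{start}, $Y$ is aligned at time $t_0$, because one of $Y_1$ and $Y_7$ is nonnegative. Updating a single coordinate preserves alignment. Each of $Y_{m+1},\dots,Y_{m+5}$ has a nonnegative target, and if $Y_m$ becomes negative, then $Y_{m+6}$ becomes positive and $m+1$ replaces $m$. A half-step is a sequence of three such updates. So $Y$ is aligned from time $t_0$ on.

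Next we find a quantity that grows while $\|Y\|_\infty\le\theta/8$. Let $G=3^{1/6}$ and $\omega=\exp(\pi\sqrt{-1}/6)$. Put $\xi_i=G^iY_i$ for $1\le i\le6$, and extend by $\xi_{i+6}=-\xi_i$. Then $\xi_i\omega^i$ has period $6$, and \eqref{lin} says that the target of $\xi_i$ is $G\xi_{i-1}$ for every $i$. Let $\phi$ be the sum of $\xi_i\omega^i$ over the three coordinates updated in the most recent half-step, and let $\psi$ be the sum over the other three. Under \eqref{lin}, the next half-step acts by
\[
(\phi,\psi)\mapsto\big(\lambda\psi+(1-\lambda)G\omega\phi,\ \phi\big).
\]
Let $\zeta$ be a root of $\zeta-\lambda/\zeta=(1-\lambda)G\omega$ with $|\zeta|\ge\sqrt\lambda$. Such a half-step multiplies
\[
F=\phi+(\lambda/\zeta)\psi
\]
by $\zeta$. With $\vartheta=\arg\zeta$, the equation for $\zeta$ reads
\[
\big(|\zeta|-\lambda/|\zeta|\big)\cos\vartheta=(1-\lambda)\frac{3^{2/3}}2,\qquad
\big(|\zeta|+\lambda/|\zeta|\big)\sin\vartheta=(1-\lambda)\frac G2 .
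\]
Since $3^{2/3}>2$, the first equation gives $\cos\vartheta>0$ and $|\zeta|-\lambda/|\zeta|>1-\lambda$. \textit{Hence $|\zeta|>1$, however close $\lambda$ is to $1$.} The second equation then gives $0<\sin\vartheta\le G/6$, so $0<\vartheta<\pi/12$. Also $|\zeta|\le\lambda+(1-\lambda)G<5/4$.

For an aligned state, $F$ is a combination of the nonnegative numbers $\xi_m,\dots,\xi_{m+5}$. Its coefficients have moduli in $[2/5,1]$, and their arguments lie in an interval of length $5\pi/6+\pi/12<\pi$. Thus
\begin{equation}\label{equiv}
c\|Y\|_\infty\le|F|\le C\|Y\|_\infty
\end{equation}
for absolute constants $c,C>0$.

Finally, consider a maximal run of consecutive half-steps after time $t_0$ that end with $\|Y\|_\infty\le\theta/8$. By \eqref{start}, the run is preceded by a state of norm greater than $\theta/8$. A half-step $Y\mapsto Y'$ leaves the inputs of the updated coordinates unchanged. So $\lambda\ge1/2$ and the bound on $|\widehat Y_i|$ give $\|Y\|_\infty\le5\|Y'\|_\infty+O(\delta)$. The first state of the run therefore has norm at least $\theta/50$. During the run, $|F|$ increases. By \eqref{equiv}, the lemma holds with $c_0=c\theta/(50C)$.
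\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Fix a site $v\ne0$. We show that $b_v$ does not converge and takes both signs infinitely often.

Since $0\le X_1\le f_0$, we have $-\theta-O(\delta)\le y_1\le3\theta+O(\delta)$. For $t\ge t_0$ and $2\le i\le6$, the target $\widehat y_i$ lies between $0$ and $y_{i-1}$. So for large $t$, bounds of the same form hold for every $y_i$. Then \eqref{y} and \eqref{sync} give
\begin{equation}\label{late}
\widehat Y_i=Y_{i-1}+O(\delta)\quad(2\le i\le6),\qquad \widehat Y_1=\max(-3Y_6,-\theta)+O(\delta).
\end{equation}
For large $t$, the two links at $v$ send it the nonnegative responsibilities $\theta+Y_2+O(\delta)$ and $1-\theta-Y_4+O(\delta)$. By Lemma \ref{frame},
\[
A_{vv}-h_{vz}=Y_2-Y_4+O(\delta)=\widehat Y_3-\widehat Y_5+O(\delta).
\]
The variables $a_{vv}$, $Y_3$, and $Y_5$ are damped in the same way, and $r_{vv}\to-h_{vz}$. Hence
\begin{equation}\label{belief}
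b_v=Y_3-Y_5+O(\delta)\qquad\text{for large }t.
\end{equation}

For a bounded sequence $g$, write $\avg{g}=\limsup_{n}\frac1n\sum_{t\le n}|g(t)|$. The time average of the difference between a bounded damped variable and its target tends to zero. So by \eqref{late} and \eqref{belief}, the time averages of $b_v$ are eventually $O(\delta)$. Suppose, for a contradiction, that $b_v$ converges, or is eventually nonnegative, or is eventually nonpositive. In each case $\avg{b_v}=O(\delta)$, and so $\avg{Y_3-Y_5}=O(\delta)$.

Put $D=Y_4-Y_5$. For large $t$, the updates of $Y_4$ and $Y_5$ give
\begin{align*}
D(t)&=\lambda^2D(t-1)+\lambda(1-\lambda)\big(Y_3(t-1)-Y_5(t-1)\big)+(1-\lambda)O(\delta),\\
Y_5(t)-Y_5(t-1)&=\frac{1-\lambda}{\lambda}\big(D(t)+O(\delta)\big).
\end{align*}
The first identity yields $\avg{D}=O(\delta)$. Call $g$ \textit{slow} if $\avg{g(t)-g(t-1)}=(1-\lambda)O(\delta)$. By the second identity, $Y_5$ is slow.

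Now suppose that $g$ is slow and that $x(t)=\lambda x(t-1)+(1-\lambda)(g(t)+O(\delta))$. Then
\[
x(t)-g(t)=\lambda\big(x(t-1)-g(t-1)\big)-\lambda\big(g(t)-g(t-1)\big)+(1-\lambda)O(\delta).
\]
It follows that $\avg{x-g}=O(\delta)$ and that $x$ is slow. Apply this in turn to $Y_6$, $Y_1$, $Y_2$, and $Y_3$, using \eqref{late}. Writing $g\approx g'$ for $\avg{g-g'}=O(\delta)$, we find
\[
Y_4\approx Y_5\qquad\text{and}\qquad Y_6\approx Y_5\approx Y_3\approx Y_2\approx Y_1\approx\max(-3Y_6,-\theta).
\]
But $|x-\max(-3x,-\theta)|\ge|x|$ for every real $x$. So $\avg{Y_6}=O(\delta)$, and hence $\sum_{i=1}^6\avg{Y_i}=O(\delta)$. For small enough $\delta$, this contradicts Lemma \ref{repel}.
\end{proof}

\begin{remark}
A common default takes $u$ to be the median dissimilarity, and the example can be adapted to it. Add $60$ points whose benefits are near $0$ with one another and near $-1$ with the original points. The matrix $(200I+h)/2$ is still diagonally dominant, and Lemma \ref{frame} is unaffected. More than half of all pairs now have dissimilarity within $\delta$ of $200$. Replacing $u$ by the median therefore shifts all benefits between distinct points by a common amount of at most $\delta$, and the proof applies.
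\end{remark}

\section{Concluding remarks}

A run of AP that settles without ties carries a dual certificate of its own quality, yet no amount of damping guarantees that a run will settle. Our results have limits. Theorem \ref{thm1} requires the messages to converge, whereas implementations stop once the exemplars have been unchanged for a set number of iterations. Its lower bound exhibits attracting fixed points, but we have not shown that they are reached from zero messages. These limits suggest the following questions.
\begin{itemize}
\item Do the fixed points reached from zero messages satisfy a smaller ratio than $\rho$?
\item Can ties be resolved in polynomial time while keeping the factor $\rho$?
\item Is there an update schedule, with the targets \eqref{R} and \eqref{A} unchanged, that approaches a fixed point in polynomial time on every input?
\item Does Theorem \ref{thm2} hold for points in the plane?
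\end{itemize}

\section*{Appendix: derivation of Proposition \ref{prop}}

\begin{proof}
At a fixed point, define the offers, the prices, and the lowest prices by
\[
c_{ik}=(r_{ik})_+\quad(i\ne k),\qquad c_{kk}=r_{kk}+u,\qquad \pi_{ik}=(-s_{ik}-a_{ik})_+,\qquad \alpha_i=\min_k\pi_{ik}.
\]
By \eqref{R}, $c_{kk}=\min_{j\ne k}(w_{kj}-a_{kj})\ge0$. By \eqref{A}, $b_k=\sum_ic_{ik}-u$, which is (b). Equation \eqref{A} also gives $-a_{ik}=(c_{ik}-b_k)_+$ for $i\ne k$, and $u-a_{kk}=c_{kk}-b_k$. Since $w_{ik}\ge0$ and $w_{kk}=0$, we obtain for all $i$ and $k$, including $i=k$,
\begin{equation}\label{fp}
c_{ik}=\Big(\min_{j\ne k}\pi_{ij}-w_{ik}\Big)_+,\qquad \pi_{ik}=w_{ik}+(c_{ik}-b_k)_+ .
\end{equation}

To prove (a), note that \eqref{fp} gives
\[
(\alpha_i-w_{ik})_+=\min\big(c_{ik},\,(c_{ik}-b_k)_+\big).
\]
If $b_k\le0$, the sum over $i$ is at most $\sum_ic_{ik}=u+b_k\le u$. If $b_k>0$, it is at most
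\[
\sum_i(c_{ik}-b_k)_+\le\Big(\sum_ic_{ik}-b_k\Big)_+=u.
\]
So $\alpha$ is a certificate. Next, fix $i$ and choose $k$ with $\pi_{ik}=\alpha_i$. If $b_k<0$, then \eqref{fp} gives $\pi_{ik}>w_{ik}+c_{ik}\ge\min_{j\ne k}\pi_{ij}$, contradicting the choice of $k$. Hence $k\in\cT$. So $\cT$ is nonempty, and $\alpha_i\ge w_{ik}\ge w(i,\cT)$.

To prove (c), let $b_k>0$, $c_{ik}>0$, and $l\in\cT\setminus\{k\}$. By \eqref{fp},
\[
\pi_{ik}<w_{ik}+c_{ik}=\min_{j\ne k}\pi_{ij}\le\pi_{il}.
\]
Since $b_l\ge0$, we also have
\[
\pi_{il}\le w_{il}+c_{il}=\max\Big(w_{il},\,\min_{j\ne l}\pi_{ij}\Big)\le\max(w_{il},\pi_{ik}).
\]
Because $\pi_{il}>\pi_{ik}$, this forces $\pi_{il}\le w_{il}$. Therefore $w_{ik}+c_{ik}\le w_{il}$.
\end{proof}

\end{document}
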